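# Decision Making with Unbounded Loss Functions and No Dominating Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when uniformly consistent decision-making with an *unbounded loss function* is possible, and how fast the best policy converges. The probabilistic model is either distribution free or defined by an Orlicz constraint. Neither convexity of the loss nor a dominating function is assumed. If the truncated loss classes have finite VC-dimension, a consistent policy exists if and only if the minimal empirical risk converges to the minimal risk, even though minimizers of the empirical risk may fail. For arbitrary classes, the question reduces exactly to bounded losses, because in every learnable problem truncation of the loss can be simulated by randomly perturbing the action. We then show that the optimal integrated failure probability of every learnable problem is governed, from above and below, by one expectation, $\mathbb E[Qe^{-\varepsilon n/Q}]$, where $Q$ is the loss of a nearly optimal action. This gives a necessary and sufficient condition for each *decay exponent*. An exponential Orlicz bound of order $p$ on the loss of the optimal action alone yields the exponent $p/(1+p)$, and both this exponent and its constant are optimal. Applications to system identification, maximum likelihood estimation, and interference avoidance are given.

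## 1 Introduction

A decision-maker who sees independent observations from an unknown distribution wants an action whose expected loss is close to the minimum. Two questions are basic to this model [2], [3]. Is there a policy that is consistent, uniformly over the probabilistic model? If so, how quickly does its probability of failure decay?

For bounded losses, uniform convergence is characterized by combinatorial dimensions [3], [4], and learnability by stability [5]. Repetition and validation turn any consistent policy into an exponentially convergent one [6].

For unbounded losses, the available theory consists mainly of sufficient conditions. Fozunbal and Kalker [1] assume that all losses lie below one *dominating function* with bounded exponential Orlicz expectation of order $p$. Under a growth condition on the truncated classes, they show that empirical risk minimization (ERM) fails with probability about $\exp\{-(\gamma n)^q\}$ at most, where $q=p/(2+p)$. Sharper deviation inequalities under exponential integrability appear in [7], [8]. Other work replaces the dominating function by moment bounds [9], [10], [11], a small-ball condition [12], or a witness condition [13], each imposed across the whole class. A necessary and sufficient condition was recently found for a different problem, namely non-uniform consistency with metric losses in the realizable case [14].

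Conditions on the whole class miss natural problems. Consider log-loss for a family of densities that have zeros, with no assumption on the source. Every action can have infinite risk, and every deterministic policy can fail with probability arbitrarily close to one. We will see that such a problem can still be learnable, with optimal failure probability $\exp\{-\Theta(\sqrt n)\}$.

In this work we answer both questions for lower semicontinuous losses on a compact action space. Theorem 3.1 shows that unboundedness adds exactly one requirement for consistency: the minimal truncated risk must converge uniformly to the minimal risk. This requirement is equivalent to the existence of a random perturbation of actions, independent of the data, that has the same effect as truncating the loss. Theorem 4.1 gives matching upper and lower bounds on the convergence behavior of each learnable problem. Theorem 4.2 deduces a criterion for each decay exponent. In particular, a dominating function for a sufficient set of actions is precisely what makes the exponent equal to one.

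The perturbation is a randomized form of the clipping used in regression [15]. Its existence follows by a separation argument of the kind used in comparing experiments [16]. The lower bounds hide mass from the sample, an idea that goes back to Bahadur and Savage [17].

Two points of scope should be noted. The converse results concern the full model defined by an Orlicz or moment constraint, whereas the positive results pass to any submodel. Also, the general two-sided bound is for the failure probability integrated over all accuracies above $\varepsilon$. For the failure probability at a single accuracy, we obtain the same upper bound, the criterion for exponent one, and matching lower bounds in the main examples.

## 2 Analytical Setup

Let the *observation space* $\mathcal O$ be a $\sigma$-compact metric space, and let the *action space* $\mathcal G$ be a compact metric space. Let $Q\colon\mathcal O\times\mathcal G\to[0,\infty]$ be a lower semicontinuous *loss function*, and write $Q_g=Q(\cdot,g)$. In the model of [1], the state of the system and its uncertain parameters affect the decision-maker only through the distribution $P$ of one observation. We therefore work with $P$ directly, and write $Pf=\int f\,dP$. The *risk*, *minimal risk*, and *excess risk* are

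$$J_P(g)=PQ_g,\qquad V(P)=\min_{g\in\mathcal G}J_P(g),\qquad \Delta_P(g)=J_P(g)-V(P).$$

By Fatou's lemma, $J_P$ is lower semicontinuous. Hence the minimum is attained, and the *solution set* $S(P,\varepsilon)=\{g:\Delta_P(g)\le\varepsilon\}$ is compact. For the truncated loss $Q\wedge c$, the risk and minimal risk are denoted by $J_{c,P}$ and $V_c(P)$.

**Definition 2.1 (Probabilistic model).** *Let $W\colon\mathcal O\to[1,\infty)$ be continuous. For $\rho\ge1$, let $\mathscr P_\rho$ be the set of Borel probability measures with $PW\le\rho$, and let $v(\rho)=\sup_{P\in\mathscr P_\rho}V(P)$.*

The weight $W$ need not dominate the loss of any action. Our standing assumption concerns only the minimal risk:

$$v(\rho)=o(\rho)\quad\text{as }\rho\to\infty. \tag{1}$$

It holds whenever $V(P)<\infty$ for every $P$ with $P\sqrt W<\infty$. Indeed, suppose there were such measures $P_k$ with $V(P_k)\ge4^kP_k\sqrt W$. The probability measure proportional to $\sum_k2^{-k}P_k/(P_k\sqrt W)$ would integrate $\sqrt W$ and have infinite minimal risk. Thus $V(P)\le C\,P\sqrt W$, and $v(\rho)\le C\sqrt\rho$.

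**Example 2.1 (Distribution free model).** *For $W=1$, the model contains all distributions, and (1) says only that the minimal risk is always finite. In this case we drop the subscript $\rho$.*

**Example 2.2 (Orlicz model).** *Let $\|f\|_{\psi_p}=\inf\{\sigma>0:Pe^{|f/\sigma|^p}\le2\}$. For a continuous $M\ge0$ and $W=e^{(M/\sigma)^p}$, the set $\mathscr P_2$ is the ball $\|M\|_{\psi_p}\le\sigma$ considered in [1]. Condition (1) holds if the minimal risk is finite whenever $\|M\|_{\psi_p}$ is. Unlike [1], we do not require $Q_g\le M$.*

A *policy* $\boldsymbol A=(A_n)$ is a sequence of possibly randomized rules, that is, Borel Markov kernels from $\mathcal O^n$ to $\mathcal G$. We also write $A_n$ for the action taken on $n$ independent observations.

**Definition 2.2 (Learnability and decay exponent).** *The* failure probability *and* integrated failure probability *of a policy are*

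$$\beta_\rho(\boldsymbol A,\varepsilon,n)=\sup_{P\in\mathscr P_\rho}\Pr\nolimits_P\big(\Delta_P(A_n)>\varepsilon\big),$$

$$\bar\beta_\rho(\boldsymbol A,\varepsilon,n)=\sup_{P\in\mathscr P_\rho}\int_\varepsilon^\infty\Pr\nolimits_P\big(\Delta_P(A_n)>x\big)dx=\sup_{P\in\mathscr P_\rho}\mathbb E_P\big(\Delta_P(A_n)-\varepsilon\big)_+ .$$

*Their infima over policies are $\beta_\rho(\varepsilon,n)$ and $\bar\beta_\rho(\varepsilon,n)$. The problem is* learnable *if some policy has $\beta_\rho(\boldsymbol A,\varepsilon,n)\to0$ for all $\varepsilon>0$ and all $\rho$. It* admits the decay exponent *$q$ if, for all $\varepsilon>0$ and all $\rho$, there is $\gamma>0$ such that $\bar\beta_\rho(\varepsilon,n)\le e^{-(\gamma n)^q}$ for large $n$.*

The integrated version accounts for the size of a failure, which matters when losses are unbounded. By Markov's inequality,

$$\beta_\rho(\varepsilon+x,n)\le\bar\beta_\rho(\varepsilon,n)/x,\qquad x>0. \tag{2}$$

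## 3 Consistency

Two quantities compare a problem with its truncations:

$$b_\rho(c)=\sup_{P\in\mathscr P_\rho}\big(V(P)-V_c(P)\big),\qquad r_\rho(c)=\inf_{n,\,A_n}\ \sup_{P\in\mathscr P_\rho}\mathbb E_P\big(J_{c,P}(A_n)-V_c(P)\big).$$

We call $b_\rho(c)$ the *truncation gap*. The quantity $r_\rho(c)$ is the best accuracy attainable in a problem with bounded loss.

As in [1], let $d_c$ be the VC-dimension of the level sets $\{Q_g\ge\alpha\}$, where $g\in\mathcal G$ and $\alpha\le c$. Let $\hat P_n$ be the empirical measure. If $d_c<\infty$, the Vapnik–Chervonenkis theorem [3] gives

$$\sup_P\mathbb E_P\sup_g\big|J_{c,\hat P_n}(g)-J_{c,P}(g)\big|\to0. \tag{3}$$

In that case, ERM for the truncated loss shows that $r_\rho(c)=0$.

### 3.1 Truncation gap

The following construction will be used three times. Let $P\in\mathscr P_\rho$, let $c>2v(\rho)$, and let $g$ minimize $J_{c,P}$. Put $u=P(Q_g>c)$, so that $u\le v(\rho)/c<1/2$. If $u=0$, then $V(P)=V_c(P)$. Otherwise, define

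$$P_{[x]}=(1-x)P(\,\cdot\mid Q_g\le c)+xP(\,\cdot\mid Q_g>c),\qquad 0\le x\le1.$$

Then $P_{[u]}=P$. If $k\ge2$ and $x\le ku$, then $P_{[x]}\le kP$, so $P_{[x]}\in\mathscr P_{k\rho}$. Moreover,

$$V(P_{[0]})\le J_{P_{[0]}}(g)\le(1-u)J_{P_{[0]}}(g)+uc=V_c(P). \tag{4}$$

**Lemma 3.1.** *Let $k\ge2$, and suppose that $\beta_{k\rho}(\boldsymbol A,\varepsilon,n)\le1/3$. Then $b_\rho(c)\le\varepsilon+v(k\rho)/k$ for every $c>3nk\,v(\rho)$.*

*Proof.* The laws of $n$ observations under $P_{[0]}$ and $P_{[ku]}$ are at total variation distance at most $nku<1/3$. Under $P_{[0]}$, the action $A_n$ therefore lies in $S(P_{[ku]},\varepsilon)$ with probability greater than $1/3$. It lies in $S(P_{[0]},\varepsilon)$ with probability at least $2/3$. Hence some action $a$ belongs to both sets. Since $P=(1-1/k)P_{[0]}+P_{[ku]}/k$, inequality (4) gives

$$V(P)\le J_P(a)\le V(P_{[0]})+\frac{V(P_{[ku]})}k+\varepsilon\le V_c(P)+\frac{v(k\rho)}k+\varepsilon.\qquad\square$$

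### 3.2 Dithering

A small truncation gap says that, for each $P$, some action is nearly as good as truncation makes a given action appear. That action depends on $P$. Randomization removes this dependence. For a Markov kernel $K$ on $\mathcal G$, write $KF(o,g)=\int F(o,a)K(g,da)$.

**Lemma 3.2.** *Let $F,H\colon\mathcal O\times\mathcal G\to[0,\infty]$ be lower semicontinuous, with $H$ finite. Suppose that $\min_aPF(\cdot,a)\le PH(\cdot,g)$ for every $g$ and every finitely supported $P$. Then there is a Borel Markov kernel $K$ with $KF\le H$ everywhere.*

*Proof.* Let $\mathcal M$ be the weakly compact set of probability measures on $\mathcal G$. The map $(o,\pi)\mapsto\pi F(o,\cdot)$ is lower semicontinuous. Fix $g$ and points $o_1,\dots,o_j$, and define

$$U=\big\{y\in\mathbb R^j:\text{ some }\pi\in\mathcal M\text{ has }\pi F(o_i,\cdot)\le y_i\text{ for all }i\big\}.$$

This subset of $[0,\infty)^j$ is closed, convex, and upward closed. The hypothesis, applied to the uniform distribution on the points, shows that it is nonempty.

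Suppose that $h=(H(o_i,g))_i$ is not in $U$. Separation gives a vector $\lambda\ge0$ with $\langle\lambda,h\rangle<\inf_{y\in U}\langle\lambda,y\rangle$. Adding a small positive number to each coordinate of $\lambda$ preserves this inequality. We may thus take $\lambda$ to be a strictly positive probability vector. The hypothesis for $P=\sum_i\lambda_i\delta_{o_i}$ gives an action $a$ with $\sum_i\lambda_iF(o_i,a)\le\langle\lambda,h\rangle$. The vector $(F(o_i,a))_i$ is finite and so belongs to $U$, which is a contradiction.

By the finite intersection property, the set

$$\Gamma=\{(g,\pi):\pi F(o,\cdot)\le H(o,g)\text{ for all }o\}$$

has a nonempty compact section at every $g$. Its complement is the projection of

$$\bigcup_{t\in\mathbb Q}\big\{(o,g,\pi):\pi F(o,\cdot)>t,\ H(o,g)\le t\big\}.$$

Each set in this union is the intersection of an open and a closed subset of a $\sigma$-compact metric space. The projection is therefore $\sigma$-compact, and $\Gamma$ is Borel. A Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selection [18, Theorem 18.18]. This selection is $K$. □

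### 3.3 Necessary and sufficient condition

**Theorem 3.1.**

1. *The following conditions are equivalent, and it suffices to verify the first on finitely supported distributions.*

   **(T)** *For every $\rho$, $b_\rho(c)\to0$ as $c\to\infty$.*

   **(D)** *For every $\kappa>0$, there are $c<\infty$ and a Borel Markov kernel $K$ on $\mathcal G$ such that*
   $$KQ(o,g)\le Q(o,g)\wedge c+\kappa W(o)\quad\text{for all }o,g. \tag{5}$$

2. *The problem is learnable if and only if (T) holds and $r_\rho(c)\to0$ as $c\to\infty$ for every $\rho$. In that case, one policy satisfies $\sup_{P\in\mathscr P_\rho}\mathbb E_P\Delta_P(A_n)\to0$ for every $\rho$, and its excess risk tends to zero almost surely.*

3. *If $d_c<\infty$ for every $c$, then learnability is equivalent to (T). It is also equivalent to the convergence in probability of the minimal empirical risk $V(\hat P_n)$ to $V(P)$, uniformly on every $\mathscr P_\rho$.*

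*Proof.* Assume (T) for finitely supported distributions, and fix $\kappa$. By (1), there is $\rho$ such that $V(P)\le\kappa PW$ whenever $\rho<PW<\infty$. Choose $c$ so that the gap is at most $\kappa$ on the finitely supported members of $\mathscr P_\rho$. Since $W\ge1$, every finitely supported $P$ satisfies

$$V(P)\le V_c(P)+\kappa PW. \tag{6}$$

Lemma 3.2, with $F=Q$ and $H=Q\wedge c+\kappa W$, gives (D). Conversely, integrate (5) against $P$, taking $g$ to minimize $J_{c,P}$. This gives (6) for every $P$, and hence (T).

If the problem is learnable, Lemma 3.1 and (1) give (T). Also,

$$\mathbb E_P\big(J_{c,P}(A_n)-V_c(P)\big)\le\varepsilon+b_\rho(c)+c\,\beta_\rho(\boldsymbol A,\varepsilon,n),$$

so $r_\rho(c)\le b_\rho(c)\to0$.

For the converse, note that (5) remains true when $c$ is increased. Choose $c$ so that (5) holds and $r_\rho(c)<\kappa$. Let $g$ be the output of a rule with expected truncated excess risk at most $\kappa$, and draw $a$ from $K(g,\cdot)$. On $\mathscr P_\rho$,

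$$\mathbb E_PJ_P(a)\le V_c(P)+\kappa+\kappa\rho\le V(P)+\kappa(1+\rho).$$

Thus there are rules with expected excess risk at most $2^{-k}$ on $\mathscr P_k$, using $n_k$ observations, where $n_1<n_2<\cdots$. Apply the $k$th rule at time $n_k$, and keep its action until time $n_{k+1}$. This policy proves the second assertion, with almost sure convergence following from summability.

The first equivalence in the third assertion now follows from (3). Under (T), inequality (6) gives

$$\mathbb E_P|V(\hat P_n)-V(P)|\le2\kappa\rho+\mathbb E_P|V_c(\hat P_n)-V_c(P)|,$$

and the last term tends to zero uniformly by (3). Conversely, choose $n$ so that $|V(\hat P_n)-V(P)|\le\varepsilon$ with probability at least $2/3$ throughout $\mathscr P_{2\rho}$. Let $P\in\mathscr P_\rho$ and $c>3nv(\rho)$. The sample laws under $P$ and $P_{[0]}$ are at distance less than $1/3$. Some value of $V(\hat P_n)$ is therefore within $\varepsilon$ of both $V(P)$ and $V(P_{[0]})$. By (4), $b_\rho(c)\le2\varepsilon$. □

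For VC classes, then, the *value* computed by ERM decides whether learning is possible, whether or not the *action* computed by ERM is useful. The reduction uses no additional observations. In the distribution free model, Lemma 3.2 gives (5) with $\kappa=b(c)$. The minimax expected excess risks for $Q$ and for $Q\wedge c$ therefore differ by at most $b(c)$ at every sample size.

## 4 Convergence Behavior

For $s>0$, let $\phi_s(x)=xe^{-s/x}$, with $\phi_s(0)=0$ and $\phi_s(\infty)=\infty$. This function is continuous and increasing in $x$.

**Definition 4.1 (Exposure).** *The* exposure *of a problem is*

$$\Psi_\rho(\eta,s)=\sup_{P\in\mathscr P_\rho}\ \min_{g\in S(P,\eta)}\int_{\{Q_g>W/\rho\}}Q_g\,e^{-s/Q_g}\,dP. \tag{7}$$

The exposure is at most $v(\rho)+\eta$. It is nondecreasing in $\rho$ and nonincreasing in $\eta$ and $s$. The domain of integration omits the part of the loss that the model already controls. When $W=1$, this omission changes (7) by at most $e^{-s}$.

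To interpret (7), note that a loss of size $x$ raises the risk by $\varepsilon$ when it has probability $\varepsilon/x$. A sample of size $n$ misses such an event with probability about $e^{-\varepsilon n/x}$.

### 4.1 Hidden mass

For a finite measure $R$ of total mass $|R|$, put $P_R=(P+R)/(1+|R|)$. Observe that

$$P_{R+x\delta_o}\ge e^{-x}P_R. \tag{8}$$

**Lemma 4.1.** *Assume (T). Fix $\varepsilon>0$, $\theta\in(0,1)$, and $\rho$. Put $\varepsilon_1=(1+2\theta)\varepsilon$, $B=2\varepsilon_1\rho$, and $\rho'=\rho+2B$. There is $x_0>0$ with the following property. If $P\in\mathscr P_\rho$, $|R|\le2x_0$, and $RW\le2B$, then $P_R\in\mathscr P_{\rho'}$ and*

$$\big(\Delta_P(a)+RQ_a-\varepsilon_1\big)_+\le2\big(\Delta_{P_R}(a)-\varepsilon\big)_+\quad\text{for all }a. \tag{9}$$

*Moreover, let $L(o)=\min\{x_0,B/W(o)\}$. For every policy, every $o$, and $0<x\le L(o)$,*

$$\Pr\nolimits_P\big(\Delta_P(A_n)+xQ(o,A_n)>\varepsilon_1\big)\le e^{nx}\beta_{\rho'}(\boldsymbol A,\varepsilon,n). \tag{10}$$

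*Proof.* Clearly $(P+R)W\le\rho'$. Choose $c$ in (6) for $\kappa=\theta\varepsilon/(2\rho')$, and put $x_0=\min\{\theta/2,\theta\varepsilon/(4c)\}$. Then

$$(1+|R|)V(P_R)\le V_c(P)+c|R|+\kappa\rho'\le V(P)+\theta\varepsilon.$$

Since $|R|\le\theta$, it follows that $(1+|R|)(\Delta_{P_R}(a)-\varepsilon)\ge\Delta_P(a)+RQ_a-\varepsilon_1$. This proves (9). For (10), take $R=x\delta_o$ and use $P\le e^xP_{x\delta_o}$. □

When $W=1$, take $x=\varepsilon_1/t$ in (10) and integrate over $o$ with respect to $P$. For all $t$ above a threshold that does not depend on $n$, we obtain

$$\beta(\varepsilon,n)\ge e^{-\varepsilon_1n/t}\,\sup_P\ \inf_{g\in S(P,\varepsilon_1)}P(Q_g>t). \tag{11}$$

### 4.2 Testing the tail

The function $\phi_s$ also bounds both errors of a test for the mean of a nonnegative variable.

**Lemma 4.2.** *For $\varepsilon>0$ and $\theta\in(0,1)$, there are positive constants $\xi,\zeta,C$ with the following property. Let $Z\ge0$ have finite mean $z$, let $\bar Z$ be the average of $n$ independent copies, and let $s=(1-\theta)\varepsilon n$.*

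1. *If $z\ge\varepsilon$, then $z\Pr(\bar Z\le\zeta)\le C\,\mathbb E\phi_s(Z)$.*
2. *If $z\le\xi$, then $\Pr(\bar Z>\zeta)\le C\,\mathbb E\phi_s(Z)$.*

*Proof.* Put $\lambda=\ln(4/\theta)$, $\zeta=\theta\varepsilon/(2\lambda)$, and $\xi=\min\{1/2,\ (\zeta/2e)e^{-4\varepsilon/\zeta}\}$. Write $\omega=\mathbb E\phi_s(Z)$.

For the first assertion, choose a quantile $t>0$ of the size-biased law of $Z$ such that

$$\mathbb E[Z;Z\le t]\ge(1-\theta/4)z,\qquad\mathbb E[Z;Z\ge t]\ge\theta z/4.$$

Then $\omega\ge(\theta z/4)e^{-s/t}$. For $Y=Z\mathbf 1\{Z\le t\}$, convexity gives $\mathbb Ee^{-\lambda Y/t}\le\exp\{-(1-e^{-\lambda})\mathbb EY/t\}$. Hence

$$\Pr(\bar Z\le\zeta)\le\exp\Big\{\frac nt\big(\lambda\zeta-(1-\theta/4)^2\varepsilon\big)\Big\}\le e^{-s/t},$$

and the assertion follows.

For the second assertion, we split $Z$ in the manner of Fuk and Nagaev [19]. Recall Chernoff's bound: a sum of independent $[0,t]$-valued variables with total mean at most $\mu$ exceeds $x>0$ with probability at most $(e\mu/x)^{x/t}$. We have $\omega\le\xi<1$, and may assume $\omega>0$. Put $t=2s/\ln(1/\omega)$.

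The average of the copies of $Z\mathbf 1\{Z\le t\}$ exceeds $\zeta/2$ with probability at most $(2e\xi/\zeta)^{\zeta n/(2t)}\le e^{-2s/t}=\omega$. The variable $Z\mathbf 1\{t<Z\le\zeta n/4\}$ has mean at most $e^{s/t}\omega=\sqrt\omega$. Its average therefore exceeds $\zeta/2$ with probability at most $(2e\sqrt\omega/\zeta)^2$. Finally, some copy of $Z$ exceeds $\zeta n/4$ with probability at most

$$n\omega/\phi_s(\zeta n/4)\le(4/\zeta)e^{4\varepsilon/\zeta}\omega.$$

Adding the three bounds completes the proof. □

### 4.3 Optimal convergence behavior

We now state the main quantitative result. It requires no growth condition on the class of loss functions.

**Theorem 4.1.** *Suppose that the problem is learnable. For every $\varepsilon>0$, $\theta\in(0,1)$, and $\rho$, there are positive constants $\rho',\eta,C,\gamma$ such that, for all large $n$,*

$$\bar\beta_\rho(\varepsilon,n)\le C\,\Psi_{\rho'}\big(\eta,(1-\theta)\varepsilon n\big)+Ce^{-\gamma n}, \tag{12}$$

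$$\Psi_\rho\big((1+\theta)\varepsilon,(1+\theta)\varepsilon n\big)\le C\,\bar\beta_{\rho'}(\varepsilon,n)+Ce^{-\gamma n}. \tag{13}$$

Throughout the proof, $C$ and $\gamma$ may change from line to line. They never depend on $n$ or $P$.

*Proof of (12).* The rule solves a truncated problem, dithers the answer, and conditions the dither on passing a test.

*Constants.* Take $\xi,\zeta$ from Lemma 4.2. Choose $\eta>0$ with $20\eta\rho\le\min\{\xi,\theta\varepsilon/2\}$. Fix $o_0\in\mathcal O$. By (1), there is $\rho'\ge\max\{\rho,1/\eta,2W(o_0)\}$ with $2(v(\rho')+2\eta)\le3\eta\rho'$. By Theorem 3.1, there is $c$ with $b_{\rho'}(c)\le\eta$ and $r_\rho(c)<\eta/2$. None of these constants depends on $n$. Put

$$n'=n-\lfloor\theta n\rfloor,\qquad s=(1-\theta)\varepsilon n',\qquad\Psi=\Psi_{\rho'}(\eta,s)+e^{-n}.$$

*The dither.* Define the lower semicontinuous functions

$$E=\phi_s(Q)\mathbf 1\{Q>W/\rho'\},\qquad F=Q+(\eta/\Psi)E.$$

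For $P\in\mathscr P_{\rho'}$, definition (7) gives

$$\min_aPF(\cdot,a)\le V(P)+2\eta\le V_c(P)+3\eta.$$

If $\rho'<PW<\infty$, put $u=\rho'/(2PW)$. The measure $(1-u)\delta_{o_0}+uP$ belongs to $\mathscr P_{\rho'}$ and dominates $uP$. Therefore

$$\min_aPF(\cdot,a)\le(v(\rho')+2\eta)/u\le3\eta PW.$$

Lemma 3.2 now gives a kernel $K$, depending on $n$, with

$$KF\le Q\wedge c+3\eta W. \tag{14}$$

*The rule.* Since $r_\rho(c)<\eta/2$, a rule with a fixed number of observations is $\eta$-optimal for $Q\wedge c$ with probability at least $1/2$. We boost its confidence as in [6], using the first $\lfloor\theta n\rfloor$ observations. Run it on disjoint blocks in half of them. Among the outputs, let $g$ have the least truncated empirical risk on the other half. By Hoeffding's inequality and a union bound,

$$J_{c,P}(g)\le V_c(P)+2\eta \tag{15}$$

except with probability $Ce^{-\gamma n}$, for every $P\in\mathscr P_\rho$.

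Let $\pi=K(g,\cdot)$, and let $\hat P$ be the empirical measure of the remaining $n'$ observations. Define $Z_a=(Q_a-c)_+\mathbf 1\{Q_a>W/\rho'\}$ and

$$\mathcal A=\big\{a:\ \hat PZ_a\le\zeta,\quad J_{c,\hat P}(a)\le J_{c,\hat P}(g)+\theta\varepsilon\big\}.$$

If $\pi(\mathcal A)\ge1/2$, draw the final action from $\pi(\cdot\mid\mathcal A)$. Otherwise, draw it from $\pi$.

*The analysis.* Given the observations, the law of the final action is at most $2\pi$. By (14), its expected risk is at most $2(c+3\eta\rho)$. Failure of (15) thus contributes at most $Ce^{-\gamma n}$. From now on, condition on a value of $g$ satisfying (15).

Put $y(a)=J_{c,P}(a)-V_c(P)$, $z(a)=PZ_a$, and $\omega(a)=PE(\cdot,a)$. These are nonnegative, and

$$y(a)+z(a)\le J_P(a)-V_c(P),\qquad\Delta_P(a)\le y(a)+z(a)+\eta\rho,\qquad P\phi_s(Z_a)\le\omega(a).$$

Integrating (14) against $P$ and using (15), we obtain

$$\int\big(J_P(a)-V_c(P)\big)\,d\pi\le5\eta\rho,\qquad\int\omega\,d\pi\le5\rho\Psi. \tag{16}$$

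In particular, $\int\Delta_P\,d\pi\le5\eta\rho$, and the set $\mathcal A_0=\{y+z\le20\eta\rho\}$ has $\pi(\mathcal A_0)\ge3/4$. For $a\in\mathcal A_0$, we have $z(a)\le\xi$ and $J_{c,P}(a)-J_{c,P}(g)\le\theta\varepsilon/2$. The second part of Lemma 4.2 and Hoeffding's inequality give $\Pr(a\notin\mathcal A)\le C\omega(a)+e^{-\gamma n}$. By Markov's inequality and Fubini's theorem,

$$\Pr\big(\pi(\mathcal A)<1/2\big)\le4\,\mathbb E\,\pi(\mathcal A_0\setminus\mathcal A)\le C\Psi+Ce^{-\gamma n}.$$

On this event the conditional expected excess risk is at most $5\eta\rho$, so its contribution has the same order.

The complementary event contributes to $\mathbb E(\Delta_P(A_n)-(1+3\theta)\varepsilon)_+$ at most

$$2\int\big(\Delta_P(a)-(1+3\theta)\varepsilon\big)_+\Pr(a\in\mathcal A)\,d\pi(a). \tag{17}$$

If $y(a)\le2\theta\varepsilon$, the first factor in the integrand is at most $z(a)\mathbf 1\{z(a)\ge\varepsilon\}$. The first part of Lemma 4.2 then bounds the integrand by $C\omega(a)$. If $y(a)>2\theta\varepsilon$, then $J_{c,P}(a)-J_{c,P}(g)\ge3\theta\varepsilon/2$. Hoeffding's inequality then bounds the integrand by $\Delta_P(a)e^{-\gamma n}$. By (16), expression (17) is at most $C\Psi+Ce^{-\gamma n}$.

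We have shown that

$$\bar\beta_\rho\big((1+3\theta)\varepsilon,n\big)\le C\,\Psi_{\rho'}\big(\eta,(1-\theta)^2\varepsilon n\big)+Ce^{-\gamma n}.$$

Replacing $\varepsilon$ by $\varepsilon/(1+3\theta)$, and then $\theta$ by $\theta/5$, proves (12). □

*Proof of (13).* We hide many atoms, of all sizes, at once. Take $\varepsilon_1,B,\rho',x_0,L$ from Lemma 4.1. Fix $P\in\mathscr P_\rho$ and a policy, and put $\bar\beta=\bar\beta_{\rho'}(\boldsymbol A,\varepsilon,n)$. Theorem 3.1 gives $\bar\beta_{\rho'}(\varepsilon,n)\to0$. For large $n$, it therefore suffices to consider policies with $\bar\beta\le\theta\varepsilon/8$.

Let $N(o)=n+2/L(o)$. Let $\{(o_j,x_j)\}$ be a Poisson process with intensity

$$\mu(do,dx)=\alpha N(o)^2e^{-\theta nx}\,\mathbf 1\{0<x\le L(o)\}\,dx\,P(do),$$

and put $R=\sum_jx_j\delta_{o_j}$. Since $N^2\le2n^2+8/L^2$,

$$\int_0^LN^2e^{-\theta nx}dx\le\frac{2n}\theta+\frac8L,\qquad\int_0^LxN^2e^{-\theta nx}dx\le\frac2{\theta^2}+4.$$

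The first bound shows that $\mu$ is finite, because $1/L\le1/x_0+W/B$. The second shows that $\mathbb E|R|$ and $\mathbb E\,RW$ are at most $\alpha\rho(2\theta^{-2}+4)$. We can thus fix $\alpha>0$, independently of $n$ and $P$, so that

$$G_1=\{|R|\le x_0,\ RW\le B\}$$

has probability at least $1/2$. Let $G_2=\{|R|\le2x_0,\ RW\le2B\}$.

Given $R$, run $A_n$ on observations from $P_R$. The function $y\mapsto(y-\varepsilon_1)_+$ is superadditive on $[0,\infty]$. Hence (9) gives

$$2\bar\beta\ge\mathbb E\,\mathbf 1_{G_2}\big(\Delta_P(A_n)-\varepsilon_1\big)_++\mathbb E\,\mathbf 1_{G_2}\sum_j\big(x_jQ(o_j,A_n)-\varepsilon_1\big)_+. \tag{18}$$

Markov's inequality, applied to the first term, yields

$$\Pr\big(G_1,\ A_n\in S(P,(1+3\theta)\varepsilon)\big)\ge\frac12-\frac{2\bar\beta}{\theta\varepsilon}\ge\frac14. \tag{19}$$

For the second term, we use Mecke's formula [20, Theorem 4.1]. It states that, for measurable $h\ge0$,

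$$\mathbb E\sum_jh(o_j,x_j,R)=\int\mathbb E\,h(o,x,R+x\delta_o)\,\mu(do,dx).$$

If $R$ satisfies $G_1$ and $x\le L(o)$, then $R+x\delta_o$ satisfies $G_2$. By (8), the sample law under $P_{R+x\delta_o}$ dominates $e^{-nx}$ times the sample law under $P_R$. Consequently,

$$2\bar\beta\ge\mathbb E\,\mathbf 1_{G_1}I(A_n),\qquad I(a)=\int e^{-nx}\big(xQ(o,a)-\varepsilon_1\big)_+\,\mu(do,dx). \tag{20}$$

Put $s=(1+\theta)\varepsilon_1n$ and $t_0=2\varepsilon_1/x_0$. Suppose that $t=Q(o,a)$ exceeds $\max\{t_0,W(o)/\rho\}$, which equals $2\varepsilon_1/L(o)$. The points $x=\varepsilon_1/t+y$ with $0<y<1/N(o)$ then lie in $(0,L(o)]$. They contribute to the inner integral in $I(a)$ at least

$$\alpha N(o)^2e^{-s/t}e^{-2}\int_0^{1/N(o)}ty\,dy=\frac{\alpha}{2e^2}\phi_s(t).$$

It follows that

$$I(a)\ge\frac\alpha{2e^2}\Big(\int_{\{Q_a>W/\rho\}}\phi_s(Q_a)\,dP-\phi_s(t_0)\Big).$$

Combine this with (19), (20), and $I\ge0$, and take the supremum over $P$. The result is

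$$\Psi_\rho\big((1+3\theta)\varepsilon,s\big)\le\frac{16e^2}{\alpha}\,\bar\beta+t_0e^{-s/t_0}.$$

Since $\varepsilon n\le s\le(1+5\theta)\varepsilon n$, replacing $\theta$ by $\theta/5$ proves (13). By monotonicity, one value of $\rho'$ serves for both inequalities. □

The complexity of the class enters Theorem 4.1 only through the constants and the sample size at which the bounds begin to hold. Whenever convergence is slower than exponential, its rate is set by the tails of nearly optimal actions.

### 4.4 Decay exponent

Define the tail function

$$\tau_\rho(\eta,t)=\sup_{P\in\mathscr P_\rho}\ \min_{g\in S(P,\eta)}\int_{\{Q_g>\max(t,W/\rho)\}}Q_g\,dP.$$

**Theorem 4.2.** *Suppose that the problem is learnable.*

1. *Let $p>0$ and $q=p/(1+p)$. The problem admits the decay exponent $q$ if and only if, for all $\eta>0$ and all $\rho$, there is $a>0$ such that $\tau_\rho(\eta,t)\le e^{-at^p}$ for large $t$.*

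2. *The following are equivalent.*

   (a) *The problem admits the decay exponent one.*

   (b) *For all $\varepsilon>0$ and all $\rho$, $\beta_\rho(\varepsilon,n)$ decays exponentially in $n$.*

   (c) *For all $\eta>0$ and all $\rho$, there is $t<\infty$ such that every $P\in\mathscr P_\rho$ has an action $g\in S(P,\eta)$ with $Q_g\le\max(t,W/\rho)$ everywhere.*

*Proof.* Let $0<q\le1$. By Theorem 4.1, the exponent $q$ is admitted exactly when, for all $\eta$ and $\rho$, there is $a>0$ with $\Psi_\rho(\eta,s)\le e^{-as^q}$ for large $s$. Splitting (7) at $Q_g=t$ gives

$$e^{-s/t}\tau_\rho(\eta,t)\le\Psi_\rho(\eta,s)\le\tau_\rho(\eta,t)+te^{-s/t}. \tag{21}$$

For sufficiency in the first assertion, take $t=s^{1/(1+p)}$. For necessity, take $s=\lambda t^{1+p}$. Then $\tau_\rho(\eta,t)\le\exp\{-(a\lambda^q-\lambda)t^p\}$, and $a\lambda^q>\lambda$ for small $\lambda$.

In the second assertion, (c) implies (a) by (21), and (a) implies (b) by (2). Assume (b), and use the notation of Lemma 4.1 with $\varepsilon_1=\eta$. Take a policy with $\beta_{\rho'}(\boldsymbol A,\varepsilon,n)\le e^{-\gamma n}$ for large $n$. For $P\in\mathscr P_\rho$, let $\pi$ be a weak limit point of the laws of $A_n$ under $P$. Put $x(o)=\min\{L(o),\gamma/2\}$.

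For each $o$, the set $\{a:\Delta_P(a)+x(o)Q(o,a)>\eta\}$ is open. By (10), its probability under the law of $A_n$ tends to zero. It therefore has $\pi$-measure zero and misses the support of $\pi$. Any $g$ in that support satisfies $\Delta_P(g)\le\eta$ and

$$Q(o,g)\le\eta/x(o)=\max\{\eta/x_0,\ 2\eta/\gamma,\ W(o)/(2\rho)\}\quad\text{for all }o.$$

This is (c). □

If $M$ dominates the class in Example 2.2, then (c) holds for every action. Such a problem, when learnable, has exponent one. The same is true of every learnable problem with a convex loss on a convex Euclidean action space. There, Jensen's inequality allows $K(g,\cdot)$ in (5) to be replaced by its mean, which gives (c).

We next move the Orlicz hypothesis from a dominating function to the optimal action.

**Corollary 4.1.** *Let $Q$ be finite, and let $d_c<\infty$ for all $c$. Suppose that, for every $\rho$, there is $\sigma_\rho<\infty$ such that each $P\in\mathscr P_\rho$ has an optimal action $g$ with $\|Q_g\|_{\psi_p}\le\sigma_\rho$. Then the problem is learnable and admits the decay exponent $q=p/(1+p)$. If $\sigma_\rho=\sigma$ for all $\rho$, then for each fixed $\varepsilon$ and $\rho$, both $\beta_\rho(\varepsilon,n)$ and $\bar\beta_\rho(\varepsilon,n)$ are at most*

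$$\exp\Big\{-\big(1+p-o(1)\big)\Big(\frac{\varepsilon n}{p\sigma}\Big)^q\Big\}. \tag{22}$$

*Proof.* Let $P\in\mathscr P_\rho$ be finitely supported, and use the construction of Section 3.1. For $0<x\le u/2$, let $g_x$ be the optimal action that the hypothesis provides for $P_{[x]}\in\mathscr P_{2\rho}$. The measure $xP_{[1]}$ has mass $x$ and is dominated by $P_{[x]}$. Also, $P_{[2x]}\le P_{[x]}+xP_{[1]}$. Hence

$$V(P_{[2x]})-V(P_{[x]})\le xP_{[1]}Q_{g_x}\le\int_0^\infty\min\big\{x,2e^{-(t/\sigma_{2\rho})^p}\big\}dt\le C\sqrt x.$$

Since $Q$ is finite and $P$ is finitely supported, (4) gives $\limsup_{x\to0}V(P_{[x]})\le V_c(P)$. Summing over $x=2^{-j}u$, $j\ge1$, we obtain $V(P)-V_c(P)\le C'\sqrt{v(\rho)/c}$. Theorem 3.1 now gives learnability.

The Orlicz bound also gives, as $s\to\infty$,

$$\Psi_\rho(\eta,s)\le2\sup_{x>0}xe^{-s/x-(x/\sigma_\rho)^p}=\exp\Big\{-(1+p-o(1))\Big(\frac s{p\sigma_\rho}\Big)^q\Big\}.$$

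Apply (12) and (2), and let $\theta$ tend to zero. □

**Example 4.1 (Optimality).** *The exponent and the constant in (22) cannot be improved, even for a class of finite VC-dimension.*

Let $W=1$, $N_k=\lceil2e^{k^p}\rceil$, and $\ell=(\ln\frac32)^{1/p}$. Let $\mathcal O=\{(k,i):k\ge1,\ 1\le i\le N_k\}$ be discrete, and call the points with first coordinate $k$ the $k$th block. Let $\mathcal G$ be the one-point compactification of $\mathcal O$. Define $Q((k,i),g)$ to be $k$ if $g=(k,i)$, zero if $g$ is another point of block $k$, and $\ell$ otherwise.

This loss is continuous. Each nontrivial level set is either a singleton or the complement of a block together with a singleton, so the VC-dimension is finite. An optimal action is the point at infinity or a least likely point of some block $k$. It satisfies $Pe^{Q_g^p}\le\frac32+e^{k^p}/N_k\le2$. Thus Corollary 4.1 applies with $\sigma=1$.

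Let $\varepsilon_1<\ell$, and let $P$ be uniform on block $k$. For large $k$, the set $S(P,\varepsilon_1)$ is that block. Inequality (11) gives $\beta(\varepsilon,n)\ge e^{-\varepsilon_1n/(k-1)}/N_k$. Choose $k\sim(\varepsilon_1n/p)^{1/(1+p)}$, and let $\theta\to0$. Together with (2) and (22), this gives, for every $\varepsilon<\ell$,

$$\ln\frac1{\beta(\varepsilon,n)}\sim\ln\frac1{\bar\beta(\varepsilon,n)}\sim(1+p)\Big(\frac{\varepsilon n}p\Big)^{p/(1+p)}.$$

In terms of sample complexity, (22) says that, for fixed $\varepsilon$ and $\beta\to0$, confidence $1-\beta$ is reached with

$$(1+o(1))\,\frac{p\sigma}{\varepsilon}\Big(\frac{\ln(1/\beta)}{1+p}\Big)^{1+1/p}$$

observations. Example 4.1 shows that this many can be necessary for every policy.

## 5 Applications

### 5.1 System identification

Let $Q((x,y),g)=(y-\langle g,x\rangle)^2$, where $(x,y)\in\mathbb R^m\times\mathbb R$ and $\mathcal G$ is the unit ball. Let $W(x,y)=1+w(\|x\|)+|y|^3$, with $w\ge0$ continuous. The zero action shows that $v(\rho)\le\rho^{2/3}$. The level sets are defined by quadratic inequalities, so they have finite VC-dimension.

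*This problem is learnable if and only if $w(t)/t^2\to\infty$, and it then admits the decay exponent one.*

If $w(t)/t^2\to\infty$, then for every $\kappa$ there is $c$ with $Q\le c+\kappa W$. Condition (D) holds with the identity kernel, and so does condition (c) of Theorem 4.2. Otherwise, take $t_j\to\infty$ with $w(t_j)=O(t_j^2)$, and a unit vector $e$. The measures

$$P_j=(1-t_j^{-2})\delta_{(e,1)}+t_j^{-2}\delta_{(t_je,0)}$$

lie in a single $\mathscr P_\rho$. They satisfy $V(P_j)\to1/2$, whereas $V_c(P_j)\le c/t_j^2\to0$ for each $c$. Thus (T) fails, and no policy is uniformly consistent.

### 5.2 Maximum likelihood estimation

Let $\mathcal G\subset\mathbb R^m$ be a convex body. Let $f(o,g)\ge0$ be a continuous family of densities. Suppose that each $f(o,\cdot)$ is a nonzero polynomial of degree at most $D\ge1$. Take $W=1$ and

$$Q(o,g)=\ln\frac{\max_af(o,a)}{f(o,g)}.$$

This differs from the log-loss by a term that does not depend on the action. The densities may vanish, and the source need not belong to the family. Misspecified problems are often handled by estimators that leave the family [22]. Here the estimate remains in it.

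**Proposition 5.1.** *Every such problem is learnable. For each $\varepsilon>0$, both $\beta(\varepsilon,n)$ and $\bar\beta(\varepsilon,n)$ are at most*

$$\exp\big\{-(2-o(1))\sqrt{\varepsilon n/D}\big\}. \tag{23}$$

*For every even $D$, there is a family for which (23) is exact and every deterministic rule has worst case failure probability one.*

*Proof.* The Remez inequality of Brudnyi and Ganzburg [21] states that

$$\sup_{\mathcal G}|h|\le\big(4m\operatorname{vol}\mathcal G/\operatorname{vol}E\big)^D\sup_E|h|$$

for every polynomial $h$ of degree at most $D$ and every measurable $E\subseteq\mathcal G$ of positive volume. If $U$ is uniform on $\mathcal G$, it follows that

$$\Pr(Q(o,U)\ge t)\le4me^{-t/D}\quad\text{for all }o. \tag{24}$$

In particular, $V$ is bounded. The level sets are nonnegativity sets of functions in a finite-dimensional vector space, so they have finite VC-dimension.

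Let $K(g,\cdot)$ be the law of $g+r(U-g)$, where $\ln r$ is uniform on $[-T,0]$ and independent of $U$. Its density with respect to the law of $U$ is at most $e^{mT}$. By (24), $KQ$ is bounded, and so is $Ke^{\lambda Q}$ for each $0<\lambda<1/D$.

If $f(o,g)>0$, factor the polynomial in $r$ as

$$f(o,g+r(U-g))=f(o,g)\prod_j(1-r/z_j),$$

with at most $D$ complex roots $z_j$. Since $|1-r/z_j|\ge\big|1-r/|z_j|\big|$,

$$KQ(o,g)-Q(o,g)\le\frac DT\int_0^2\ln\frac1{|1-x|}\,\frac{dx}x=\frac{\pi^2D}{4T}.$$

As $T$ is arbitrary, (D) holds, and the problem is learnable.

Apply $K$ to an optimal action, with $\pi^2D/(4T)\le\eta/3$. Two uses of Markov's inequality give $a\in S(P,\eta)$ with $Pe^{\lambda Q_a}\le C$, where $C$ does not depend on $P$. The exposure is therefore at most

$$C\sup_{x>0}xe^{-s/x-\lambda x}=\exp\{-(2-o(1))\sqrt{\lambda s}\}.$$

Now (23) follows from (12) and (2), by letting $\lambda\to1/D$ and $\theta\to0$.

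For the last assertion, let $\mathcal G=[0,1]$ and $\mathcal O=[0,1]\times\{0,1\}$. Put $f((x,1),g)=(x-g)^D$ and $f((x,0),g)=1-(x-g)^D$. If $P$ is uniform on $[0,1]\times\{1\}$, every action has $P(Q_g>t)\ge\frac12e^{-t/D}$. Inequality (11), with $t=\sqrt{\varepsilon_1Dn}$, gives

$$\beta(\varepsilon,n)\ge\tfrac12\exp\{-2\sqrt{\varepsilon_1n/D}\}$$

for large $n$. Letting $\theta\to0$ and using (2) shows that (23) is exact.

Finally, suppose that a deterministic rule returns $g$ on the sample $(o_0,\dots,o_0)$. Under $(1-u)\delta_{o_0}+u\delta_{(g,1)}$, its risk is infinite with probability at least $(1-u)^n$. Let $u\to0$. □

### 5.3 Interference avoidance

Let $\mathcal O=\mathcal G=[0,1]$, $W=1$, and $Q(o,g)=|o-g|^{-\alpha}$, where $0<\alpha<1$. One may regard $g$ as a carrier frequency and $o$ as the frequency of a random interferer. This example shows that Theorem 4.1 also identifies polynomial rates: for every $\varepsilon>0$,

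$$\bar\beta(\varepsilon,n)=\Theta\big(n^{1-1/\alpha}\big). \tag{25}$$

The level sets are intervals. The kernel of Section 5.2 has bounded density, so $KQ\le c$ for some $c$ depending on $T$. In particular, $V$ is bounded. The same factorization gives $KQ\le(1+C_\alpha/T)Q$, where

$$C_\alpha=\int_0^2\big(|1-x|^{-\alpha}-1\big)\frac{dx}x<\infty.$$

Hence $V\le(1+C_\alpha/T)V_c$. This proves (T), and the problem is learnable.

Dithering an optimal action, with $T$ large, and applying Markov's inequality as before bounds the exposure by a constant times

$$\int_0^1x^{-\alpha}e^{-sx^\alpha}dx=\Theta(s^{1-1/\alpha}).$$

For the uniform distribution, the integral in (7) is at least $\int_0^{1/2}x^{-\alpha}e^{-sx^\alpha}dx$ for every action, which has the same order. Theorem 4.1 now gives (25).

## 6 Conclusion

Consistency and convergence behavior were characterized for unbounded loss functions on compact action spaces, under distribution free and Orlicz models. Unboundedness is compatible with learning exactly when truncation approximates the minimal risk uniformly, and a dither then reduces the problem to a bounded one. The optimal integrated failure probability is governed by the exposure of nearly optimal actions. A dominating function is unnecessary for consistency, while domination of a sufficient set of actions is necessary and sufficient for decay exponent one. An exponential Orlicz bound of order $p$ on the optimal action gives the exponent $p/(1+p)$, which no policy can improve in general.
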